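\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Exact worst-case law invariant risk measures for quadratic losses
with application to robust delta-gamma portfolio optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A worst-case risk measure reports the largest risk compatible with partial
knowledge of a distribution. When a mean and a covariance matrix are known,
Li (2018) evaluated the worst case of every law invariant coherent risk
measure for losses that are linear in the risk factors. We evaluate it for
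all quadratic losses, including indefinite ones, in any dimension. We do the
same for distortion risk measures that need not be convex or monotone. Li's
scale factor is replaced by a measure on the real line, and the formula is a
convex minimization over one symmetric matrix. For a three-parameter family
of spectra we solve it in closed form, as the trace of a matrix square root.
Li's reduction to a single Conditional Value-at-Risk (CVaR) fails for
quadratic losses, and we find its sharp substitute: to reach relative
accuracy $\delta$ for all spectra of asymmetry at most $\chi$, mixtures of
$\Theta(\log(1/\delta)\log(\chi/\delta))$ CVaRs are necessary and
sufficient, whatever the dimension. These results make robust delta-gamma
portfolio selection an explicit convex program.
\end{abstract}

\section{Introduction}

The risk of a portfolio depends on the joint distribution of its risk
factors, yet data often support little more than estimates of a mean and a
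covariance matrix. A prudent response is to report the largest value of the
chosen risk measure over all distributions with these moments. For
Value-at-Risk (VaR) and a linear loss, El Ghaoui et al.\ (2003) \cite{EOO}
found that this value is the mean plus a multiple of the standard deviation.
The same expression holds for Conditional Value-at-Risk (CVaR); see Chen et
al.\ (2011) \cite{CHZ}.

Li (2018) \cite{Li} showed that the phenomenon is general. If a linear loss
has mean $\mu$ and standard deviation $\sigma$, its worst-case spectral risk
with spectrum $\phi$ is
\begin{equation}
\mu+\kappa\sigma,\qquad \kappa^2=\int_0^1\phi(u)^2\,du-1. \label{eq:li}
\end{equation}
For a law invariant coherent risk measure one takes the supremum of $\kappa$
over its spectra, so each such measure has the same worst case as one CVaR.
The formula has since been extended to nonconvex distortions by Cai et al.\
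(2025) \cite{CLM}, Pesenti et al.\ (2025) \cite{PWW} and Shao and Zhang
(2024) \cite{SZ}, through an envelope construction whose origin is Moriguti
(1953) \cite{Mor}. Other work adds higher moments, unimodality, Wasserstein
constraints or divergence constraints \cite{BPV,CRV,GLWZ,LVXY}. These
explicit bounds concern a single random variable. They apply to linear
portfolios because the moment constraints can then be projected onto one
dimension \cite{CHZ,Pop}.

That projection is unavailable for portfolios containing derivatives, whose
standard delta-gamma model is a quadratic loss, usually neither convex nor
concave. Two lines of work come closest to this setting. Zymler et al.\
(2013) \cite{ZKRa,ZKRb} proved that the worst-case VaR and CVaR of a
quadratic loss coincide, and computed them by a semidefinite program. The
same moment duality also handles a finite mixture of CVaRs. Cai et al.\
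\cite{CLM} justified replacing a distortion by its envelope for losses that
are concave in the risk factors. In addition, Nguyen et al.\ \cite{NSFK}
give convex programs for certain nonlinear losses under uncertain moments,
and Z.~Li et al.\ \cite{LPST} treat nonlinear functions of one factor, with
weights attached to the ranks of the factor rather than of the loss. To our
knowledge, no counterpart of \eqref{eq:li} has been available for general
spectra and quadratic losses.

We provide one. Theorem \ref{thm:main} evaluates the worst case of every
quadratic loss for every bounded spectrum, and for distortions that need not
be concave, monotone or continuous. The spectrum enters through its range
and a measure $\tau$ of total mass $\kappa^2$. Linear losses see only this
mass, which gives \eqref{eq:li}. Theorem \ref{thm:closed} gives a closed
form in every dimension for a family of spectra that realizes every
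$\kappa>0$. Theorem \ref{thm:count} determines, up to an absolute constant,
how many CVaRs must replace the single CVaR of the linear theory. Theorem
\ref{thm:general} covers all law invariant coherent risk measures and
describes the closure of the set of distributions that a quadratic loss can
have.

Several tools are borrowed. The measure $\tau$ comes from the classical
Nevanlinna representation, and its Cauchy transform is the self-energy of
Speicher and Woroudi \cite{SW}. Averaging a loss over intervals of ranks is
the concentration technique of \cite{CLM,PWW}. We carry it out for quadratic
losses by a variant of the rank-one decomposition of Sturm and Zhang
\cite{StZ}. The count of CVaRs uses Gaussian quadrature on a graded mesh and
an integral estimate of Newman \cite{New}.

Section 2 contains the theorems and their proofs. Section 3 applies them to
portfolio selection.

\section{Analytical Results}

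We work on an atomless probability space. The left quantile function of a
loss $Z$ is $F_Z^{-1}$, and $U$ always denotes a uniform variable on
$(0,1)$.

\begin{defn}
(Spectral risk measure \cite{Ace}) A \emph{spectrum} is a bounded
nondecreasing function $\phi$ on $(0,1)$. For $Z\in L^1$ put
$\rho_\phi(Z):=\int_0^1\phi(u)F_Z^{-1}(u)\,du$. The spectrum is
\emph{admissible} if $\phi\ge0$ and $\int_0^1\phi=1$.
\end{defn}

CVaR with tail probability $\epsilon\in(0,1]$ has the spectrum
$\epsilon^{-1}\mathbf 1_{[1-\epsilon,1)}$. To include VaR, range VaR,
interquantile ranges and other nonconvex criteria we use a wider class.

\begin{defn}
(Distortion riskmetric \cite{WWW}) For a Borel function $h:[0,1]\to\R$ put
\[
D_h(Z):=\int_0^\infty h(\PP(Z>z))\,dz
+\int_{-\infty}^0\big[h(\PP(Z>z))-h(1)\big]\,dz .
\]
\end{defn}

For example, $h=\mathbf 1_{(\epsilon,1]}$ gives VaR. If $h$ is Lipschitz and
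$h(0)=0$, Fubini's theorem gives $D_h(Z)=\int_0^1h'(1-u)F_Z^{-1}(u)\,du$.
Hence every $\rho_\phi$ is of the form $D_h$ with $h$ concave. The following
condition corresponds to the boundedness of spectra assumed in \cite{Li}.

\begin{assumption}\label{ass}
There is a constant $C$ such that $|h(t)|\le Ct$ and $h(t)\le h(1)+C(1-t)$
for all $t\in[0,1]$.
\end{assumption}

Under this assumption $D_h$ maps $L^1$ into $[-\infty,\infty)$. The least
concave majorant $h^*$ of $h$ is at most $\min\{Ct,\,h(1)+C(1-t)\}$. It
therefore agrees with $h$ at $0$ and $1$ and is Lipschitz. We call
$\phi(u):=(h^*)'(1-u)$ the \emph{spectrum of $h$}. Note that
$D_h\le D_{h^*}=\rho_\phi$.

Let $\Sigma\succ0$ be an $n\times n$ matrix, and let $\M(\Sigma)$ be the set
of random vectors $X$ with $\E X=0$ and $\E XX^\top=\Sigma$. The loss is
\[
q(X)=c+2b^\top X+X^\top AX ,
\]
where $A$ is any symmetric matrix. A nonzero mean can be absorbed into $b$
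and $c$, and a singular covariance matrix can be restricted to its range.
The expected loss $\bar q:=c+\tr A\Sigma$ is constant on $\M(\Sigma)$. Our
problem is to evaluate $\sup_{X\in\M(\Sigma)}D_h(q(X))$.

For a spectrum $\phi$ put $\bar\phi:=\int_0^1\phi$, $\psi:=\phi-\bar\phi$
and $\kappa:=(\int_0^1\psi^2)^{1/2}$. Let $\nu$ be the law of $\psi(U)$, and
let $[-\alpha,\beta]$ be the convex hull of its support. The first lemma
introduces the object that replaces $\kappa^2$.

\begin{lem}\label{lem:tau}
There is a unique finite positive measure $\tau$ such that
\begin{equation}
\int\frac{\tau(ds)}{z-s}=z-\Big(\int_0^1\frac{du}{z-\psi(u)}\Big)^{-1},
\qquad z\in\mathbb C\setminus\R. \label{eq:tau}
\end{equation}
It has mass $\kappa^2$, is supported in $[-\alpha,\beta]$, and determines
$\psi$ almost everywhere. Conversely, every compactly supported finite
positive measure $\tau$ arises from some $\psi$, and the support of $\nu$
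lies within distance $\kappa$ of $\{0\}\cup\operatorname{supp}\tau$.
\end{lem}

\begin{proof}
Let $H:=\{y\in L^2(0,1):\int_0^1 y=0\}$ and $Ty:=\psi y-\int_0^1\psi y$. The
operator $T$ is self-adjoint on $H$ and $-\alpha\le T\le\beta$. Let $\tau$
be its spectral measure at the vector $\psi\in H$. On
$L^2(0,1)=\R\oplus H$, multiplication by $\psi$ has the block form
\begin{equation}
\begin{pmatrix}0&\psi^*\\ \psi&T\end{pmatrix},\label{eq:block}
\end{equation}
and its spectral measure at $(1,0)$ is $\nu$. The Schur complement formula
for the upper left entry of the resolvent is \eqref{eq:tau}. By Stieltjes
inversion, $\tau$ and $\nu$ determine each other, and $\psi$ is the quantile
function of $\nu$.

For the converse, form \eqref{eq:block} on $\R\oplus L^2(\tau)$, with
multiplication by $s$ in place of $T$ and the constant $1$ in place of
$\psi$. Its spectral measure $\nu$ at $(1,0)$ is a probability measure with
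mean zero, whose quantile function satisfies \eqref{eq:tau}. The
off-diagonal part has norm $\kappa$, which gives the claim on the support.
\end{proof}

For CVaR one finds $\kappa^2=(1-\epsilon)/\epsilon$. If $\epsilon<1$, then
$[-\alpha,\beta]=[-1,\kappa^2]$ and $\tau$ is a single atom at $\kappa^2-1$.

For a possibly singular matrix $M\succeq0$ we use the convention
\[
b^\top M^{-1}b:=\sup_{y}\,(2b^\top y-y^\top My)
=\lim_{\eta\downarrow0}b^\top(M+\eta I)^{-1}b\in[0,\infty].
\]
Call a symmetric matrix $\Lambda$ \emph{feasible} if
$\Lambda\succeq\beta A$ and $\Lambda\succeq-\alpha A$. Then
$\Lambda-sA\succeq0$ for all $s\in[-\alpha,\beta]$, and in particular
$\Lambda\succeq0$. For feasible $\Lambda$ put
\[
J_\phi(\Lambda):=\int b^\top(\Lambda-sA)^{-1}b\;\tau(ds).
\]

\begin{lem}\label{lem:J}
For feasible $\Lambda$,
\begin{equation}
J_\phi(\Lambda)=\sup_{y\in H^n}\int_0^1
\big[2\psi\, b^\top y-y^\top(\Lambda-\psi A)y\big]\,du. \label{eq:J1}
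\end{equation}
If $\Lambda-sA\succ0$ for all $s\in[-\alpha,\beta]$, then also
\begin{equation}
J_\phi(\Lambda)=\min_{\lambda\in\R^n}\int
(sb-\lambda)^\top(\Lambda-sA)^{-1}(sb-\lambda)\;\nu(ds). \label{eq:J2}
\end{equation}
\end{lem}

\begin{proof}
The integral in \eqref{eq:J1} equals
\[
2\sum_i b_i\langle\psi,y_i\rangle
-\sum_{i,j}\big(\Lambda_{ij}\langle y_i,y_j\rangle
-A_{ij}\langle Ty_i,y_j\rangle\big),
\]
and the double sum is nonnegative by feasibility. Let $H_1$ be the closed
span of $\psi,T\psi,T^2\psi,\dots$. Both $H_1$ and its orthogonal complement
are invariant under $T$. The components of the $y_i$ in the complement thus
add only a nonpositive term, and we may take $y\in H_1^n$. The spectral
theorem identifies $H_1$ with $L^2(\tau)$, the vector $\psi$ with $1$, and
$T$ with multiplication by $s$. The supremum becomes
\begin{equation}
\sup_{y\in L^2(\tau)^n}\int\big[2b^\top y(s)
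-y(s)^\top(\Lambda-sA)y(s)\big]\,\tau(ds). \label{eq:J3}
\end{equation}
Pointwise maximization bounds this by $J_\phi(\Lambda)$. The choice
$y(s)=(\Lambda-sA+\eta I)^{-1}b$ makes the integrand at least
$b^\top(\Lambda-sA+\eta I)^{-1}b$. Monotone convergence as $\eta\downarrow0$
proves \eqref{eq:J1}.

Since $\int_0^1y=0$, we may replace $\psi b$ by $\psi b-\lambda$ in
\eqref{eq:J1}. Pointwise maximization then gives ``$\le$'' in
\eqref{eq:J2}. The pointwise maximizer is
\begin{equation}
y(u)=(\Lambda-\psi(u)A)^{-1}(\psi(u)b-\lambda). \label{eq:opt}
\end{equation}
It has mean zero for some $\lambda$, because
$\int(\Lambda-sA)^{-1}\nu(ds)$ is invertible. This $\lambda$ gives equality.
\end{proof}

The next lemma says that a quadratic loss can be averaged without changing
the moments of the risk factors. It is the step that admits nonconcave
distortions.

\begin{lem}\label{lem:avg}
Let $X\in\M(\Sigma)$ take finitely many values, and let $Y$ be the
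conditional expectation of $q(X)$ given a finite partition. There are
finitely valued $X_\eta\in\M(\Sigma)$ such that, as $\eta\downarrow0$,
$F_{q(X_\eta)}^{-1}\to F_Y^{-1}$ in $L^1(0,1)$ and
$D_h(q(X_\eta))\to D_h(Y)$ for every $h$ satisfying Assumption \ref{ass}.
\end{lem}

\begin{proof}
Consider a cell of the partition on which $Y=y$. The conditional law of $X$
is a finite mixture of laws with at most two atoms, each giving $q$ the mean
$y$. To see this, pair an atom where $q<y$ with an atom where $q>y$, remove
mass from them in the proportion that gives mean $y$ until one is exhausted,
and repeat.

Write each two-point component as the law of $x+Sd$, with $\E S=0$ and
$\E S^2=1$. Let $q(x+sd)=a_2s^2+a_1s+a_0$, so that $a_2=d^\top Ad$ and
$y=a_2+a_0$. If $a_2\ne0$, the equation $q(x+sd)=y$ reads
$a_2s^2+a_1s-a_2=0$. It has two real roots with product $-1$, so the law
with mean zero on these roots has variance one. Use this law for $S$. The
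first two moments are preserved, and now $q=y$ at both atoms. If $a_2=0$,
then $q(x)=y$, and we replace the component by the point mass at $x$. This
preserves its mean and lowers its second moment matrix by $dd^\top$.

We have obtained a finitely valued $X'$ with mean zero such that $q(X')$ has
the law of $Y$ and, after absorbing the mixture weights into the directions,
\[
\E X'X'^\top=\Sigma-\sum_{j=1}^k d_jd_j^\top,\qquad d_j^\top Ad_j=0 .
\]
If $k=0$ we are done. Otherwise let $x^*$ be an atom of $X'$ at which $q$
takes its largest value $y^*$, and let $p$ be its mass. Choose the signs of
the $d_j$ so that $g_j:=\nabla q(x^*)^\top d_j\ge0$, and put
$g:=\max_jg_j$. Form $X_\eta$ by replacing the atom $x^*$ with $x^*+Sd_N$.
Here $N$ is uniform on $\{1,\dots,k\}$, and $S$ is independent of $N$, has
mean zero, and takes the values $-\eta$ and $k/(p\eta)$. Since
$\E S^2=k/p$, we have $X_\eta\in\M(\Sigma)$.

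On the modified event the loss is $y^*+g_NS\ge y^*-g\eta$, and
$\E S^+=\E S^-\le\eta$. Hence $\E|q(X_\eta)-q(X')|\le2g\eta$, which gives
the convergence of the quantile functions. The survival functions of
$q(X_\eta)$ and $Y$ agree below $y^*-g\eta$. The interval
$[y^*-g\eta,y^*)$ contributes at most $2Cg\eta$ to
$|D_h(q(X_\eta))-D_h(Y)|$. The interval $[y^*,\infty)$ contributes at most
$C\,\E(q(X_\eta)-y^*)^+\le Cg\eta$.
\end{proof}

We can now prove the main result.

\begin{thm}\label{thm:main}
Let $h$ satisfy Assumption \ref{ass} and have spectrum $\phi$. For every
quadratic loss $q$,
\[
\sup_{X\in\M(\Sigma)}D_h(q(X))=\sup_{X\in\M(\Sigma)}\rho_\phi(q(X))
=\bar\phi\,\bar q+\Pi_\phi(A,b,\Sigma),
\]
where
\begin{equation}
\Pi_\phi(A,b,\Sigma):=\min_{\Lambda\succeq\beta A,\ \Lambda\succeq-\alpha A}
\Big\{\tr\Lambda\Sigma+\int b^\top(\Lambda-sA)^{-1}b\;\tau(ds)\Big\}.
\label{eq:main}
\end{equation}
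Both suprema are unchanged if $X$ is required to take finitely many values.
\end{thm}

\begin{proof}
We treat $\rho_\phi$ first. For $S\succeq0$ let $v(S)$ be the supremum of
$\E[\psi(U)q(X)]$ over all joint laws of $(U,X)$ with $U$ uniform, $\E X=0$
and $\E XX^\top=S$. The Hardy--Littlewood inequality states that
$\E[\psi(U)Z]\le\rho_\psi(Z)$, with equality for a coupling in which
$Z=F_Z^{-1}(U)$. Therefore
\[
\sup_{X\in\M(\Sigma)}\rho_\phi(q(X))=\bar\phi\,\bar q+v(\Sigma).
\]
The function $v$ is finite because $\psi$ is bounded. It is concave because
joint laws can be mixed. So it has a supergradient at the interior point
$\Sigma$ of the semidefinite cone, and
\[
v(\Sigma)=\min_\Lambda\Big\{\tr\Lambda\Sigma
+\sup_{S\succeq0}\big[v(S)-\tr\Lambda S\big]\Big\},
\]
where $\Lambda$ runs over all symmetric matrices. The inner supremum is that
of
\[
\E\big[2\psi(U)b^\top X-X^\top(\Lambda-\psi(U)A)X\big]
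\]
over all $(U,X)$ with $X$ square integrable and $\E X=0$.

If $\Lambda$ is not feasible, there are a vector $d$ and a set
$E\subset(0,1)$ of positive measure on which $d^\top(\Lambda-\psi A)d<0$.
Take $X=\pm t\,d\,\mathbf 1_E(U)$ with an independent fair sign and let
$t\to\infty$. The supremum is then infinite. If $\Lambda$ is feasible, the
integrand is concave in $X$, so $X$ may be replaced by $\E[X\mid U]$. By
\eqref{eq:J1} the supremum is $J_\phi(\Lambda)$. This proves
$v(\Sigma)=\Pi_\phi(A,b,\Sigma)$.

Next, finitely valued vectors are $L^2$-dense in $\M(\Sigma)$. Indeed, take
conditional expectations of $X$ on finite partitions converging to $X$ in
$L^2$, and multiply them by $\Sigma^{1/2}\Sigma_j^{-1/2}$, where
$\Sigma_j\to\Sigma$ are their covariance matrices. The losses converge in
$L^1$, and $\rho_\phi$ is continuous on $L^1$.

Since $D_h\le\rho_\phi$, it remains to fix a finitely valued
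$X\in\M(\Sigma)$ and show that $D_h$ can come arbitrarily close to
$\rho_\phi(Z)$, where $Z:=q(X)$. Let $z_0<\dots<z_k$ be the values of $Z$,
and put $p_j:=\PP(Z\ge z_j)$. For any $g$ with $g(0)=0$,
\begin{equation}
D_g(Z)=z_0\,g(1)+\sum_{j=1}^k(z_j-z_{j-1})\,g(p_j). \label{eq:finite}
\end{equation}
Fix $\varepsilon>0$. Each $h^*(p_j)$ is a supremum of convex combinations of
values of $h$. Hence there is a finite subset of $[0,1]$, containing $0$ and
$1$, such that the least concave majorant $g$ of the restriction of $h$ to
this set satisfies $g(p_j)\ge h^*(p_j)-\varepsilon$ for all $j$. The
function $g$ is linear between points $0=t_0<\dots<t_l=1$ at which $g=h$.

Write $Z=F_Z^{-1}(U)$. Let $Y$ be the conditional expectation of $Z$ given
the cells $\{1-t_i<U\le1-t_{i-1}\}$, and let $y_1\ge\dots\ge y_l$ be its
values on them. Then
\[
D_h(Y)=\sum_{i=1}^l y_i\,[h(t_i)-h(t_{i-1})]
=\int_0^1g'(1-u)F_Z^{-1}(u)\,du=D_g(Z).
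\]
By \eqref{eq:finite}, this is at least $\rho_\phi(Z)-\varepsilon(z_k-z_0)$.
By Lemma \ref{lem:avg}, $D_h(Y)$ is a limit of values $D_h(q(X_\eta))$ with
finitely valued $X_\eta\in\M(\Sigma)$. Let $\varepsilon\downarrow0$.
\end{proof}

We call $\Pi_\phi$ the \emph{worst-case premium}. For VaR the theorem
recovers the identity with CVaR in \cite{ZKRa,ZKRb}. Applied to $-h$, when
$-h$ satisfies Assumption \ref{ass}, it gives the best case.

The proof also yields extremal distributions. Suppose a minimizer $\Lambda$
satisfies both constraints strictly, and put $X=y(U)$ with $y$ as in
\eqref{eq:opt} and of mean zero. By \eqref{eq:J1}, $-\E XX^\top$ is a
subgradient of $J_\phi$, which is smooth near $\Lambda$. Optimality forces
$\E XX^\top=\Sigma$, so $X$ attains the worst case of $\rho_\phi$. The
extremal risk factors are thus rational functions of the spectrum.

Put $\hat A:=\Sigma^{1/2}A\Sigma^{1/2}$ and $\hat b:=\Sigma^{1/2}b$. A
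change of variables gives $\Pi_\phi(A,b,\Sigma)=\Pi_\phi(\hat A,\hat b,I)$.
The following case includes linear losses, losses with one risk factor, and
delta-hedged losses.

\begin{cor}\label{cor:scalar}
Let $a_1,\dots,a_n$ be the eigenvalues of $\hat A$, suppose that
$\hat A\hat b=a_1\hat b$, and put $z_j:=\max\{\beta a_j,-\alpha a_j\}$. Then
\[
\Pi_\phi(A,b,\Sigma)=\sum_{j=2}^nz_j+\min_{z\ge z_1}
\Big\{z+\int\frac{b^\top\Sigma b}{z-sa_1}\,\tau(ds)\Big\},
\]
where $0/0=0$. In particular
$\Pi_\phi(0,b,\Sigma)=2\kappa\sqrt{b^\top\Sigma b}$, which is
\eqref{eq:li}.
\end{cor}

\begin{proof}
Use an orthonormal eigenbasis of $\hat A$ in which $\hat b$ is a multiple of
the first vector. The convex problem for $\Pi_\phi(\hat A,\hat b,I)$ is
invariant under changes of sign of the coordinates. Averaging over them
makes a minimizer diagonal. If $A=0$, we are left with
$\min_{z\ge0}(z+\kappa^2b^\top\Sigma b/z)$.
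\end{proof}

For suitable spectra the minimization can be carried out for all $A$ and
$b$. The \emph{semicircle law} with center $s_0$ and radius $r$ has density
$2(\pi r^2)^{-1}\sqrt{r^2-(s-s_0)^2}$ on $[s_0-r,s_0+r]$. The laws $\nu$ for
which $\tau$ is a multiple of a semicircle law are known as free Meixner
laws \cite{SY}.

\begin{thm}\label{thm:closed}
Let $\kappa,r>0$ and $s_0\in\R$ satisfy $2\kappa^2\le r(r-|s_0|)$. Let
$\phi$ be a spectrum whose measure $\tau$ is $\kappa^2$ times the semicircle
law with center $s_0$ and radius $r$. Then
$[-\alpha,\beta]=[s_0-r,s_0+r]$, and for all $n$, $A$, $b$ and $\Sigma$,
\[
\Pi_\phi(A,b,\Sigma)=s_0\tr\hat A
+\tr\big(r^2\hat A^2+4\kappa^2\,\hat b\hat b^\top\big)^{1/2}.
\]
\end{thm}

\begin{proof}
The function $z-\int(z-s)^{-1}\tau(ds)$ is strictly increasing on each side
of the support of $\tau$. Its limits at the endpoints are
\[
s_0-r+2\kappa^2/r\le0\qquad\text{and}\qquad s_0+r-2\kappa^2/r\ge0 .
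\]
So it has no real zero outside the support. By \eqref{eq:tau} and Stieltjes
inversion, $\nu$ has no mass there. Together with Lemma \ref{lem:tau}, this
identifies $[-\alpha,\beta]$.

We may assume $\Sigma=I$. We may also assume that $A$ is invertible, because
$\Pi_\phi$ is finite and convex in $A$ by Theorem \ref{thm:main}, hence
continuous. Put $B:=rA$, $v:=2\kappa b$ and $M:=\Lambda-s_0A$. Feasibility
means $M\succeq\pm B$. The normalized Chebyshev polynomials of the second
kind give an orthonormal basis $e_1,e_2,\dots$ of $L^2(\tau)$ with
$1=\kappa e_1$ and $(s-s_0)e_k=\frac r2(e_{k-1}+e_{k+1})$, where $e_0=0$. So
\eqref{eq:J3} becomes
\begin{equation}
J_\phi(\Lambda)=\sup\Big\{v^\top y_1+\sum_{k\ge1}y_{k+1}^\top By_k
-\sum_{k\ge1}y_k^\top My_k\Big\}, \label{eq:seq}
\end{equation}
with the supremum over square summable sequences in $\R^n$. Let
$N:=(B^2+vv^\top)^{1/2}\succ0$. We must show that the minimum of
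$\tr M+J_\phi(\Lambda)$ is $\tr N$.

For the upper bound take $M=\frac12(N+BN^{-1}B)$. It is feasible because
\[
M\pm B=\tfrac12(N\pm B)N^{-1}(N\pm B).
\]
Apply the inequality $x^\top y\le\frac12x^\top N^{-1}x+\frac12y^\top Ny$ to
the pairs $(v,y_1)$ and $(By_k,y_{k+1})$. Summing gives
$J_\phi(\Lambda)\le\frac12v^\top N^{-1}v$, and therefore
\[
\tr M+J_\phi(\Lambda)\le\tfrac12\tr N+\tfrac12\tr N^{-1}(B^2+vv^\top)=\tr N .
\]

For the lower bound let $M\succeq\pm B$ be arbitrary. Put $G:=N^{-1}B$ and
$y_k:=G^{k-1}N^{-1}v$. Since $y_1y_1^\top+GG^\top=I$, we have
\[
\sum_{k=1}^l y_ky_k^\top=I-G^l(G^l)^\top .
\]
Thus $G^l(G^l)^\top$ decreases to a matrix $\Delta\succeq0$ with
$G\Delta G^\top=\Delta$, and $\sum_ky_ky_k^\top=I-\Delta$. As $v=Ny_1$ and
$By_k=Ny_{k+1}$, this sequence gives the value $\tr[(N-M)(I-\Delta)]$ in
\eqref{eq:seq}. Hence
\[
\tr M+J_\phi(\Lambda)\ge\tr N+\tr M\Delta-\tr N\Delta .
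\]
By polarization, $M\succeq\pm B$ implies
$x^\top By\le\frac12(x^\top Mx+y^\top My)$. Writing
$\Delta=\sum_id_id_i^\top$, we obtain
\[
\tr N\Delta=\tr NG\Delta G^\top=\sum_i(Gd_i)^\top Bd_i
\le\tfrac12\tr MG\Delta G^\top+\tfrac12\tr M\Delta=\tr M\Delta .
\]
This proves the lower bound.
\end{proof}

Every $\kappa>0$ occurs here with an admissible spectrum: take
$r=\max\{1,2\kappa^2\}$, $s_0=r-1$ and $\phi=1+\psi$. An elementary member
of the family is $\phi(u)=1-\theta\cos\pi u$ with $0<\theta\le1$. The right
side of \eqref{eq:tau} is then $z-\sqrt{z^2-\theta^2}$, so $s_0=0$,
$r=\theta$ and $\kappa^2=\theta^2/2$. The worst-case risk is
\[
\bar q+\kappa\,\tr\big(V^{1/2}\big),\qquad
V:=2\hat A^2+4\hat b\hat b^\top .
\]
The variance of $q(X)$ for Gaussian $X$ is $\tr V$. So for this spectrum
\eqref{eq:li} survives, with the square root of the trace replaced by the
trace of the square root.

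We turn to Li's equivalence between a spectrum and a single CVaR. It fails
for quadratic losses, even with one risk factor.

\begin{cor}\label{cor:ident}
Two admissible spectra that have the same worst-case risk for all quadratic
losses and all variances with $n=1$ are equal almost everywhere.
\end{cor}

\begin{proof}
Put $K(z):=\int(z+s)^{-1}\tau(ds)$ for $z\ge\alpha$, and $K(z):=\infty$ for
$z<\alpha$. This function is proper, convex, nonincreasing and lower
semicontinuous. By \eqref{eq:main}, $\Pi_\phi(-1,1,v)=\min_z\{zv+K(z)\}$ for
$v>0$. The Fenchel--Moreau theorem gives
\begin{equation}
K(z)=\sup_{v>0}\big\{\Pi_\phi(-1,1,v)-zv\big\}. \label{eq:leg}
\end{equation}
The function $K$ determines $\tau$, and $\tau$ determines $\psi$.
\end{proof}

It is natural to ask how many CVaRs reproduce the worst case approximately.
A \emph{mixture of $m$ CVaRs} is a convex combination of $m$ CVaR spectra.
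Such a mixture takes at most $m+1$ values, and every admissible spectrum
with at most $m$ values is one. The \emph{asymmetry} of a nonconstant
spectrum is $\max\{\alpha/\beta,\beta/\alpha\}$. Let $m(\chi,\delta)$ be the
least $m$ such that, for every nonconstant admissible $\phi$ of asymmetry at
most $\chi$, some mixture $\tilde\phi$ of $m$ CVaRs satisfies
\begin{equation}
(1-\delta)\,\Pi_\phi\le\Pi_{\tilde\phi}\le(1+\delta)\,\Pi_\phi
\qquad\text{for all } n,A,b,\Sigma. \label{eq:approx}
\end{equation}

\begin{thm}\label{thm:count}
There are absolute constants $C_0,\delta_0>0$ such that, for all $\chi\ge2$
and $0<\delta\le\delta_0$,
\[
\frac1{12\pi^2}\log\frac1\delta\,\log\frac\chi\delta
\;\le\; m(\chi,\delta)\;\le\;
C_0\log\frac1\delta\,\log\frac\chi\delta .
\]
The mixture in the upper bound can be chosen to be exact for linear losses.
The lower bound holds even if \eqref{eq:approx} is required only for $n=1$.
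\end{thm}

\begin{proof}
We begin with the upper bound. Let $\delta\le1/2$, $\eta:=\delta/5$ and
$\mathcal I:=[-\alpha,\beta]$. Starting from $-\alpha$, cut off consecutive
intervals of lengths $\eta\alpha,2\eta\alpha,4\eta\alpha,\dots$, stopping at
the midpoint of $(1+\eta)\mathcal I$. Do the same from $\beta$ with lengths
$\eta\beta,2\eta\beta,\dots$. This partitions $\mathcal I$ into
$O(\log(\chi/\delta))$ cells. The length of each cell is at most its
distance from the endpoints of $(1+\eta)\mathcal I$.

Let $k$ be the least integer with $9^{-k}\le\eta$. Gaussian quadrature
\cite{Gau} replaces a finite positive measure on a compact interval by a
positive measure on the same interval that has at most $k+1$ atoms and the
same moments up to order $2k+1$. Apply this to the restriction of $\nu$ to
each cell, and call the sum $\tilde\nu$. It is a probability measure on
$\mathcal I$ with mean $0$ and variance $\kappa^2$. Let $\tilde\phi$ be one
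plus its quantile function. Then $\tilde\phi$ is admissible, takes
$O(\log(1/\delta)\log(\chi/\delta))$ values, and is exact for linear losses.
The two end cells have positive mass, so the convex hull
$\tilde{\mathcal I}$ of the support of $\tilde\nu$ satisfies
$(1-\eta)\mathcal I\subseteq\tilde{\mathcal I}\subseteq\mathcal I$.

Let $\mathcal L$ be the set of $\Lambda\succ0$ with $\Lambda\succeq sA$ for
all $s\in(1+\eta)\mathcal I$. For $\varphi\in\{\phi,\tilde\phi\}$ we have
\begin{equation}
\Pi_\varphi\le\inf_{\Lambda\in\mathcal L}
\{\tr\Lambda\Sigma+J_\varphi(\Lambda)\}
\le\frac{1+\eta}{1-\eta}\,\Pi_\varphi . \label{eq:sandwich}
\end{equation}
The first inequality holds because members of $\mathcal L$ are feasible. For
the second, if $\Lambda$ is feasible for $\varphi$, then
$\frac{1+\eta}{1-\eta}\Lambda+\varepsilon I\in\mathcal L$ for every
$\varepsilon>0$. Moreover $J_\varphi$ is nonnegative and nonincreasing in
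the semidefinite order.

Fix $\Lambda\in\mathcal L$ and $\lambda\in\R^n$. Diagonalizing
$\Lambda^{-1/2}A\Lambda^{-1/2}$ writes the integrand in \eqref{eq:J2} as
\[
f(s)=\sum_{j=1}^n\frac{\ell_j(s)^2}{1-a_js},
\]
where each $\ell_j$ is affine and each denominator is positive in the
interior of $(1+\eta)\mathcal I$. On a cell with midpoint $\bar s$, put
$\xi_j(s):=a_j(s-\bar s)/(1-a_j\bar s)$. The choice of the cells gives
$|\xi_j|\le1/3$ there. Since $1-a_js=(1-a_j\bar s)(1-\xi_j)$, the function
\[
p(s):=\sum_{j=1}^n\frac{\ell_j(s)^2\,(1-\xi_j(s)^{2k})}{1-a_js}
\]
is a polynomial of degree at most $2k+1$. It satisfies
$(1-\eta)f\le p\le f$ on the closed cell, and the quadrature integrates it
exactly. Summing over the cells and minimizing over $\lambda$ gives
\[
(1-\eta)J_\phi(\Lambda)\le J_{\tilde\phi}(\Lambda)
\le(1-\eta)^{-1}J_\phi(\Lambda).
\]
By \eqref{eq:sandwich}, each of $\Pi_\phi$ and $\Pi_{\tilde\phi}$ is at most
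$(1+\eta)(1-\eta)^{-2}\le1+\delta$ times the other. This proves
\eqref{eq:approx}.

For the lower bound put $L:=\chi/2\ge1$, and let $\tau$ be $\delta^2$ times
the arcsine law on $[-1,L]$. Lemma \ref{lem:tau} provides a corresponding
$\psi$, with $1\le\alpha\le1+\delta$ and $L\le\beta\le L+\delta$. Thus
$\phi:=1+\psi/2$ is admissible and has asymmetry at most $\chi$. Suppose
that a mixture $\tilde\phi$ of $m$ CVaRs satisfies \eqref{eq:approx} for
$n=1$, and put $\tilde\psi:=2(\tilde\phi-1)$. The premium is positively
homogeneous in the centered spectrum, so $\Pi_\psi$ and $\Pi_{\tilde\psi}$
satisfy the same inequalities. By \eqref{eq:tau}, the measure $\tilde\tau$
of $\tilde\psi$ has at most $m$ atoms, say masses $\tilde\tau_j$ at points
$s_j$.

Let $K$ and $\tilde K$ be the functions in \eqref{eq:leg} for $\psi$ and
$\tilde\psi$. That identity gives
\[
(1-\delta)K\Big(\frac z{1-\delta}\Big)\le\tilde K(z)
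\le(1+\delta)K\Big(\frac z{1+\delta}\Big).
\]
For $z\ge\alpha$ we have $K(z)=\delta^2/\sqrt{(z-1)(z+L)}$. Let
$z\ge1+\sqrt\delta$ and $\theta=1\pm\delta$. If $\delta\le1/9$, then
$z/\theta\ge\alpha$ and
\[
\frac{\theta K(z/\theta)}{K(z)}
=\theta^2\sqrt{\frac{(z-1)(z+L)}{(z-\theta)(z+\theta L)}}
=1+O(\sqrt\delta),
\]
uniformly in $z$ and $L$. For a small absolute constant $\delta_0$ we
conclude that
\begin{equation}
|1-\tilde K(z)/K(z)|\le\delta^{1/3}\qquad\text{for } z\ge1+\sqrt\delta.
\label{eq:ratio}
\end{equation}

Substitute $w:=\sqrt{(z-1)/(z+L)}$. It ranges over $[w_0,1)$, where
\[
w_0^{-2}=\frac{1+\sqrt\delta+L}{\sqrt\delta}\ge\sqrt{\chi/\delta}.
\]
In this variable
\[
\frac{\tilde K(z)}{K(z)}=\frac{(1+L)\,w}{\delta^2}
\sum_j\frac{\tilde\tau_j}{1+s_j+(L-s_j)w^2}=\frac{wP(w^2)}{Q(w^2)},
\]
where $Q$ is the product of the denominators, $\deg Q\le m$ and
$\deg P\le m-1$. The polynomial $p(w):=Q(w^2)+wP(w^2)$ is nonzero and has
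degree at most $2m$. By \eqref{eq:ratio},
\[
\Big|\frac{p(-w)}{p(w)}\Big|=\frac{|1-\tilde K/K|}{1+\tilde K/K}
\le\delta^{1/3}\qquad\text{on } [w_0,1).
\]
We finish with Newman's estimate. For every complex $\zeta\ne0$,
\[
\int_{w_0}^1\log\Big|\frac{w+\zeta}{w-\zeta}\Big|\frac{dw}w
\ge\int_0^\infty\log\Big|\frac{w-|\zeta|}{w+|\zeta|}\Big|\frac{dw}w
=-\frac{\pi^2}2,
\]
because the second integrand is nonpositive and is at most the first. For
$\zeta=0$ the left side is zero. Summing over the roots of $p$ gives
\[
-\pi^2m\le\int_{w_0}^1\log\Big|\frac{p(-w)}{p(w)}\Big|\frac{dw}w
\le-\frac13\log\frac1\delta\,\log\frac1{w_0}.
\]
Since $\log(1/w_0)\ge\frac14\log(\chi/\delta)$, the lower bound follows.
\end{proof}

We now pass to general law invariant risk measures. A risk measure is
\emph{coherent} if it is monotone, convex, translation invariant and
positively homogeneous. Every real valued law invariant coherent risk
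measure on $L^2$ has the form $\rho_\Phi=\sup_{\phi\in\Phi}\rho_\phi$ for a
set $\Phi$ of bounded admissible spectra \cite{Kus,PP}; see also
\cite[Section 2]{Li}. We use this formula to define $\rho_\Phi$ on $L^1$.

\begin{thm}\label{thm:general}
Let $q$ be a quadratic loss.

(a) Every law invariant coherent risk measure $\rho_\Phi$ satisfies
\[
\sup_{X\in\M(\Sigma)}\rho_\Phi(q(X))
=\bar q+\sup_{\phi\in\Phi}\Pi_\phi(A,b,\Sigma),
\]
and finitely valued $X$ suffice on the left.

(b) Let $\mathcal Y$ be the closure in $L^1(0,1)$ of
$\{F_{q(X)}^{-1}:X\in\M(\Sigma)\}$. A nondecreasing $y\in L^1(0,1)$ belongs
to $\mathcal Y$ if and only if
\begin{equation}
\int_0^1\phi(u)y(u)\,du\le\bar\phi\,\bar q+\Pi_\phi(A,b,\Sigma)
\qquad\text{for every spectrum }\phi. \label{eq:proj}
\end{equation}
Consequently, the worst case of any law invariant functional $\rho$ that is
continuous on $L^1$ is the supremum of $\rho(y(U))$ over these $y$.
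\end{thm}

\begin{proof}
Part (a) follows from Theorem \ref{thm:main} by exchanging two suprema. The
same theorem shows that \eqref{eq:proj} is necessary.

For sufficiency we first show that $\mathcal Y$ is convex. Let $y_1,y_2$ be
the quantile functions of $q(X_1),q(X_2)$, where $X_1,X_2\in\M(\Sigma)$ are
finitely valued. Couple these vectors so that $q(X_i)=y_i(U)$, and let $X$
be one of them, chosen by an independent fair coin. Then $X\in\M(\Sigma)$,
and the conditional expectation of $q(X)$ given $(y_1(U),y_2(U))$ is
$\frac12(y_1+y_2)(U)$. By Lemma \ref{lem:avg},
$\frac12(y_1+y_2)\in\mathcal Y$. Such $y_i$ are dense in the closed set
$\mathcal Y$, so $\mathcal Y$ is convex.

If a nondecreasing $y\in L^1(0,1)$ is not in $\mathcal Y$, there is
therefore $\omega\in L^\infty(0,1)$ with
$\int\omega y>\sup_{\tilde y\in\mathcal Y}\int\omega\tilde y$. Put
$h(t):=\int_{1-t}^1\omega$, and let $\phi$ be its spectrum. By Theorem
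\ref{thm:main},
\[
\int_0^1\phi y\ge D_h(y(U))=\int_0^1\omega y
>\sup_{X\in\M(\Sigma)}D_h(q(X))=\bar\phi\,\bar q+\Pi_\phi(A,b,\Sigma).
\]
So \eqref{eq:proj} fails.
\end{proof}

For $A=0$, part (a) is Li's theorem for law invariant coherent risk
measures. Part (b) is the quadratic counterpart of the projection property
in \cite{CHZ,Pop}. It reduces a worst-case problem in $n$ dimensions to a
problem over one quantile function, without requiring convexity or
monotonicity of the criterion.

\section{Robust Portfolio Optimization}

In the delta-gamma model each instrument has a quadratic loss. A portfolio
$x$ from a convex set $\mathcal X$ therefore has the loss
\[
q_x(X)=c(x)+2b(x)^\top X+X^\top A(x)X,
\]
with $c$, $b$ and $A$ affine in $x$. Let $h$ be nondecreasing, with $h(1)=1$,
and let it satisfy Assumption \ref{ass}. Its spectrum $\phi$ is then
admissible. We also allow the covariance matrix to vary in a compact convex
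set $\mathcal C$ of positive definite matrices, which may be a single point.
The robust problem is to minimize
\[
W(x):=\sup_{\Sigma\in\mathcal C}\ \sup_{X\in\M(\Sigma)}D_h(q_x(X))
\]
over $\mathcal X$. For a fixed distribution the objective need not be convex
in $x$, but its worst case is. Write
$\sigma_{\mathcal C}(M):=\max_{\Sigma\in\mathcal C}\tr M\Sigma$.

\begin{cor}\label{cor:port}
The robust problem is equivalent to the convex program
\begin{align*}
\inf_{x\in\mathcal X,\ \Lambda}\quad&c(x)+\sigma_{\mathcal C}(A(x)+\Lambda)
+\int b(x)^\top(\Lambda-sA(x))^{-1}b(x)\;\tau(ds)\\
\text{\rm subject to}\quad&\Lambda\succeq\beta A(x),\qquad
\Lambda\succeq-\alpha A(x).
\end{align*}
If $\tau$ consists of masses $\tau_1,\dots,\tau_m$ at $s_1,\dots,s_m$, the
integral may be replaced by $\sum_j\tau_jt_j$, with new variables $t_j$
subject to
\[
\begin{pmatrix}\Lambda-s_jA(x)&b(x)\\ b(x)^\top&t_j\end{pmatrix}\succeq0,
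\qquad j=1,\dots,m.
\]
\end{cor}

\begin{proof}
Fix $x$ and apply Theorem \ref{thm:main}. The resulting objective is affine
in $\Sigma$. It is convex and lower semicontinuous on the convex set of
feasible $\Lambda$ where $J_\phi$ is finite. Since $\mathcal C$ is compact
and convex, Sion's minimax theorem \cite{Sion} exchanges the supremum over
$\Sigma$ with the infimum over $\Lambda$. The function
$(M,b)\mapsto b^\top M^{-1}b$ is a supremum of linear functions, which gives
joint convexity. The last statement follows by Schur complements.
\end{proof}

Suppose now that $\mathcal C=\{\Sigma\}$ and that $\mathcal X$ is a
polytope. For the spectra of Theorem \ref{thm:closed}, $W(x)$ is an affine
function plus the nuclear norm of the $n\times(n+1)$ matrix
$[\,r\hat A(x)\ \ 2\kappa\hat b(x)\,]$. For any nonconstant admissible
spectrum of asymmetry at most $\chi$, Theorem \ref{thm:count} and Corollary
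\ref{cor:port} give a semidefinite program with
$O(\log(1/\delta)\log(\chi/\delta))$ matrix inequalities of order at most
$n+1$. Its nodes and weights depend only on $\phi$ and $\delta$. If
$\tilde x$ solves this program and $x^*$ solves the original problem, two
applications of \eqref{eq:approx} give
\[
W(\tilde x)-W(x^*)\le\delta\,\big(\Pi(\tilde x)+\Pi(x^*)\big),
\qquad \Pi(x):=\Pi_\phi(A(x),b(x),\Sigma).
\]

\section{Concluding Remarks}

The exact evaluation of worst-case law invariant risk under mean and
covariance information extends from linear to quadratic losses. Linear
losses depend only on the total mass of the measure $\tau$, whereas
quadratic losses determine all of it. This is why one CVaR no longer
suffices, although a polylogarithmic number does to any given accuracy. For
a general spectrum and a general loss, formula \eqref{eq:main} still
contains a convex minimization, and we do not claim a closed form there. It
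would be of interest to know whether the minimization can be eliminated for
further families of spectra.

\end{document}
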